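# On verifying expectations under hidden protocols and private observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Ghosh, Ghosh and Schwarzentruber proved that model checking public observation logic (POL) is PSPACE-complete, and left the case of epistemic protocol logic (EPL) open. We study a logic that extends both with private observations, fact-changing actions, knowledge tests in protocols and common knowledge, over explicit or symbolic models. We solve its model checking problem in nondeterministic space $n^{O(1)}\log N$. Here $n$ is the input size, and $N$ is the largest number of distinct models that public observations can produce from the input model or from one of its iterated updates. The exponent of $\log N$ cannot be lowered. We then classify every combination of these features as PSPACE-complete or EXPSPACE-complete. In particular, EPL model checking on explicit models is PSPACE-complete. It remains so with either private observations or fact-changing actions, and is EXPSPACE-complete with both. Finally, POL is already PSPACE-hard for one fixed formula on one-world models with two actions.

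## 1 Introduction

What an agent learns from an observation depends on what she expected to see. Expectations can be revised, and an observation need not reach everyone. Here are two such situations.

- The operator of a warehouse agrees with a robot that it will circle a shelf whenever the shelf is damaged. The agreement changes her expectations, so a later movement informs her. An intruder who missed the agreement learns nothing from the same movement.
- The operator watches the robot alone for a while. The intruder knows this, but not what she saw. Afterwards both watch the robot, and the intruder must interpret its moves against every possible earlier route.

Van Ditmarsch, Ghosh, Verbrugge and Wang [12] introduced *public observation logic* (POL), in which every world carries a regular expression of expected observations. Their *epistemic protocol logic* (EPL) adds updates that install new expectations, as in the first situation. Chakraborty et al. [8] proved that POL model checking is PSPACE-complete. They left EPL for future work, together with private observations, changing expectations, symbolic models and context-free expectations.

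Their algorithm stores an updated model by recording the remaining expectation of each world. In the extensions this record can be too large. Take one world with expectation $(a+b)^*a(a+b)^{m-1}c$. A private observation of a word in $(a+b)^m$ produces $2^m$ worlds with pairwise different expectations.

We show that it suffices to bound the *number* of updated models, however large each of them is. Our results are as follows.

- A single algorithm handles protocols, private observations, factual change and symbolic models. Up to a polynomial factor, its nondeterministic space is the logarithm of that number (Theorem 1).
- Counting then gives PSPACE algorithms for four classes of inputs. Each contains POL, and two contain EPL on explicit models (Theorem 2).
- Every combination of features that is not covered in this way is EXPSPACE-complete (Theorem 3 and Table 1).
- The PSPACE lower bound needs only one world, two actions and a fixed formula without knowledge operators. With context-free expectations the same formula is undecidable (Theorem 4).

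| Added to POL | No factual change | Simple effects | Rich effects |
|---|---|---|---|
| Nothing | PSPACE [8] | PSPACE | PSPACE |
| Protocols with Boolean tests (EPL) | PSPACE | PSPACE | PSPACE |
| Private observations, symbolic models, or both | PSPACE | PSPACE | EXPSPACE |
| EPL protocols and private observations | PSPACE | EXPSPACE | EXPSPACE |
| At least EPL protocols and symbolic models | EXPSPACE | EXPSPACE | EXPSPACE |
| At least protocols with knowledge tests | EXPSPACE | EXPSPACE | EXPSPACE |

*Table 1: Each problem is complete for the class shown. Effects are simple when their connectives are all affine, all conjunctions, or all disjunctions.*

**Outline.** Section 2 defines the logic and Section 3 states the results. Section 4 gives verification tasks that they cover. Sections 5 and 6 discuss earlier work and remaining questions. All proofs are in the appendix.

## 2 Background and Preliminaries

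An input specifies finite sets $\mathbf I$ of agents, $\mathbf P$ of propositions and $\Sigma$ of actions. A valuation is a subset of $\mathbf P$.

### 2.1 Observations

An observation is a word over $\Sigma$. We write $\mathcal L(\pi)$ for the language of a regular expression $\pi$. For a language $L$, we write $\mathrm{pref}(L)$ for its set of prefixes and $L\backslash w=\{v: wv\in L\}$ for its residue by $w$. Note that $\mathrm{pref}(L)\backslash w=\mathrm{pref}(L\backslash w)$.

Following [12], actions may change facts. An *effect table* $\iota$ gives a Boolean formula $\iota(a,p)$ for each action $a$ and proposition $p$. It acts on valuations by
$$\rho\cdot_\iota a=\{p:\rho\models\iota(a,p)\},$$
and this action extends to words. The table is *trivial* if $\iota(a,p)=p$ throughout.

**Definition 1 (Protocol).** A *protocol* $\eta$ is a regular expression whose letters are actions, *Boolean tests* $?\beta$ and *knowledge tests* $??\psi$. Here $\beta$ is a Boolean formula and $\psi$ is any formula of Definition 5. The words of $\eta$ are its *traces*.

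Let $\rho$ be a valuation, $Z$ a set of knowledge tests and $\kappa$ a table. A string of actions and tests is *enabled* for $(\rho,Z,\kappa)$ if:

- its knowledge tests belong to $Z$, and
- $\rho\cdot_\kappa u\models\beta$ for each occurrence of $?\beta$, where $u$ is the sequence of actions before that occurrence.

We write $L(\eta,\rho,Z,\kappa)$ for the set of action sequences of enabled traces. A protocol is *unambiguous* if distinct traces have distinct action sequences.

### 2.2 Models

**Definition 2 (Model and public observation).** A *model* is a tuple $M=(S,\sim,V,E,\iota)$. The set $S$ of worlds may be infinite or empty. Each $\sim_i$ is an equivalence relation on $S$, each $V(s)$ is a valuation, each $E(s)\subseteq\Sigma^*$ is nonempty and prefix-closed, and $\iota$ is a table.

The model $M|_w$ is the restriction of $M$ to the worlds $s$ with $w\in E(s)$, with valuations $V(s)\cdot_\iota w$ and expectations $E(s)\backslash w$.

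The semantics in [8, 12] depends on an expectation only through its prefixes, so prefix closure loses nothing. An input model consists of a table and one of two presentations.

- An *explicit* model lists its worlds, relations and valuations, and expressions $\pi_s$ with $E(s)=\mathrm{pref}(\mathcal L(\pi_s))$.
- A *symbolic* model gives a Boolean formula $\vartheta$, sets $\mathbf P_i\subseteq\mathbf P$, and a list of pairs $(\beta_k,\pi_k)$ of Boolean formulas and regular expressions over $\Sigma$. As in [6], its worlds are the valuations satisfying $\vartheta$, and $\sim_i$ is agreement on $\mathbf P_i$. The expectation at $\rho$ is $\{\varepsilon\}\cup\bigcup_{k:\,\rho\models\beta_k}\mathrm{pref}(\mathcal L(\pi_k))$.

We use two kinds of *update*. Each has a finite set $T$ of points and equivalence relations $\approx_i$ on $T$.

**Definition 3 (Protocol update).** A *protocol model* $A$ also has a table $\kappa$ and a protocol $\eta_t$ for each $t\in T$. Let $Z_s$ be the set of its knowledge tests that are true at $M,s$, and put $L_{s,t}=L(\eta_t,V(s),Z_s,\kappa)$.

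The worlds of $M\otimes A$ are the pairs $(s,t)$ with $L_{s,t}\ne\emptyset$. Such a world has valuation $V(s)$ and expectation $\mathrm{pref}(L_{s,t})$. Relations are componentwise, and the table is $\kappa$.

Thus knowledge tests are evaluated once, when the protocol is installed. With Boolean tests only and trivial tables, this is the update of EPL.

**Definition 4 (Private observation).** An *observation model* $O$ also has, for each $t\in T$, a formula $\mathrm{Pre}(t)$, a regular expression $\mathrm{Obs}(t)$ over $\Sigma$, and a set $G(t)\subseteq\mathbf I$ of witnesses. If $t\approx_i t'$, we require that $i\in G(t)$ iff $i\in G(t')$.

The worlds of $M\otimes O$ are the triples $(s,t,w)$ with $M,s\models\mathrm{Pre}(t)$ and $w\in\mathcal L(\mathrm{Obs}(t))\cap E(s)$. Such a world has the valuation and expectation of $s$ in $M|_w$. The table is unchanged. We put $(s,t,w)\sim_i(s',t',w')$ iff $s\sim_i s'$, $t\approx_i t'$, and either $i\notin G(t)$ or $w=w'$.

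We call $O$ *silent* if every $\mathrm{Obs}(t)$ is $\varepsilon$. Silent observation models are the usual S5 action models [2].

### 2.3 The logic POL⁺

**Definition 5 (Syntax and truth).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi\mid\langle U,t\rangle\varphi .$$
Here $U$ is an update with a point $t$, and $\alpha$ is a regular expression over actions, agents and tests $?\varphi$. Updates are written out in full and count towards the length of the formula. The letters of $\alpha$ denote steps between pointed models:

- $a$ leads from $(M,s)$ to $(M|_a,s)$ if $a\in E(s)$;
- $i$ leads from $(M,s)$ to $(M,s')$ if $s\sim_i s'$;
- $?\psi$ leads from $(M,s)$ to itself if $M,s\models\psi$.

The formula $\langle\alpha\rangle\varphi$ holds at $M,s$ if some sequence of steps spelling a word of $\alpha$ leads to a pointed model satisfying $\varphi$. The formula $\langle U,t\rangle\varphi$ holds at $M,s$ if $\varphi$ holds at some world of $M\otimes U$ whose first two components are $s,t$. The other clauses are standard.

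Boxes are the duals of diamonds, $K_i=[i]$ and $\hat K_i=\langle i\rangle$. As in [7], common knowledge is $[(i_1+\dots+i_k)^*]$. POL uses only $K_i$ and $[\pi]$ with $\pi$ over $\Sigma$, on explicit models with the trivial table.

**Model checking.** Given an input model $M$, a world $s$ and a formula $\varphi$, decide whether $M,s\models\varphi$. We write $n$ for the total input length.

**Definition 6 (Index).** A model is *derived* if it is obtained from $M$ by finitely many operations $B\mapsto B|_w$ and $B\mapsto B\otimes U$, where $U$ occurs in $\varphi$ at any depth. As in [8], let $\Gamma^B=\{B|_w:w\in\Sigma^*\}$. The *index* $N$ of the input is the least integer $N\ge2$ such that $|\Gamma^B|\le N$ for every derived $B$.

Appendix A.1 shows that $N$ exists and that $\log N\le 2^{n^{O(1)}}$.

## 3 Complexity results

Our main theorem bounds the space needed for every input of POL⁺.

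**Theorem 1.** *POL⁺ model checking is solvable in nondeterministic space $n^{O(1)}\log N$, and in deterministic space $n^{O(1)}\log^2N$. The algorithms are not given $N$. For no $\epsilon>0$ is the problem solvable in nondeterministic space $n^{O(1)}(\log N)^{1-\epsilon}$.*

**The algorithm.** The set $\Gamma^B$ is a deterministic automaton under public observations. It is the reachable part of a product with one factor for each valuation and expectation occurring in $B$. There may be exponentially many factors.

We arrange the factors at the leaves of a binary tree of polynomial height. At each inner node we multiply the two automata below it, discard the unreachable states, and name the remaining states by their ranks. Every intermediate automaton is a quotient of $\Gamma^B$, so ranks take $O(\log N)$ bits. No automaton is stored, since its transitions can be recomputed from those of its children. The same ranks let us replace the infinitely many words of a private observation by finitely many types.

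**Classes in PSPACE.** By Theorem 1, a class of inputs is in PSPACE as soon as $\log N$ is polynomially bounded on it.

**Theorem 2.** *POL⁺ model checking is PSPACE-complete under each of the following restrictions.*

- *(a) The model is explicit, all observation models are silent, and each protocol has $O(\log n)$ knowledge tests.*
- *(b) The model is explicit, all tables are trivial, and each protocol has $O(\log n)$ knowledge tests.*
- *(c) There are no protocol models, and the table entries all define affine functions over $\mathbb F_2$, or all define conjunctions, or all define disjunctions.*
- *(d) All tables are trivial and all protocols are unambiguous.*

Here and below, conjunctions and disjunctions are of unnegated variables, and the constants count as both. Case (a) contains EPL with arbitrary fact-changing actions. Case (b) contains EPL with private observations.

**The boundary of PSPACE.** A *setting* always allows explicit models, all programs $\alpha$ and silent observation models. It may also allow:

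- **Sym**: symbolic models;
- **Priv**: arbitrary observation models;
- **Prot**: protocol models with Boolean tests;
- **Know**: protocol models with both kinds of test.

A setting either allows only trivial tables or *has effects*. In the second case it fixes a finite, possibly empty, set $F$ of Boolean connectives. Table entries are then arbitrary formulas built from variables, $\top$, $\bot$ and $F$. The effects are *simple* if the members of $F$ are all affine, all conjunctions, or all disjunctions. Otherwise they are *rich*.

**Theorem 3.** *Model checking in a setting is EXPSPACE-complete if the setting has*

- *(i) Know, or*
- *(ii) Sym and Prot, or*
- *(iii) Priv, Prot and effects, or*
- *(iv) rich effects and at least one of Sym and Priv.*

*In every other setting it is PSPACE-complete. Hardness in (i) holds with two agents and knowledge tests of modal depth one. Hardness in (ii)–(iv) holds with one agent.*

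Since PSPACE $\neq$ EXPSPACE, this boundary is unconditional.

**Hardness for a fixed formula.** Both PSPACE-hardness reductions in [8] use growing formulas and growing sets of worlds. Neither is necessary.

**Theorem 4.** *Model checking the fixed POL formula $[(aa+ab)^*]\langle b\rangle\top$ is PSPACE-hard on explicit one-world models over $\{a,b\}$ with the trivial table. It is undecidable if the expectation is given by a context-free grammar.*

## 4 Application

We return to the warehouse, with operator $o$, intruder $e$, and a proposition $d$ saying that a shelf is damaged.

**Example 1 (Planning after an agreement).** Let the protocol model $A$ describe the possible agreements by Boolean tests, and let $t$ be the actual one. The formula
$$\langle A,t\rangle\langle\Sigma^*\rangle(K_od\wedge\neg K_ed)$$
asks for a route that informs the operator but not the intruder. On explicit models Theorem 2(a) applies, even if the moves change facts.

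**Example 2 (A private route).** Let $O$ have points $t,t'$, each with precondition $\top$ and expression $\Sigma^*$. Put $G(t)=\{o\}$ and $G(t')=\{o,e\}$, and let only $e$ distinguish the points. The operator thus does not know whether the intruder is also watching. The formula
$$[O,t][\Sigma^*]\neg K_ed$$
says that, after any route she watches alone, no public continuation reveals $d$ to him. The updated model can be infinite. For explicit inputs without factual change, Theorem 2(b) applies.

**Example 3 (Reporting knowledge).** The protocol $(??K_od)\cdot\mathit{yes}+(??\neg K_od)\cdot\mathit{no}$ is unambiguous. Without factual change, Theorem 2(d) handles any number of such reports, together with private observations and a symbolic model.

**Example 4 (Switches).** Suppose the robot sets, resets and toggles switches, and no protocol is installed. These effects are affine, so Theorem 2(c) applies even to symbolic models. If conjunction is also allowed in effects, the setting becomes EXPSPACE-complete.

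## 5 Related work

**Public observation logic.** The closest result is the PSPACE-completeness theorem of [8]. We take from it the idea of searching $\Gamma^B$, and we remove its reliance on storing the members of that set. Later work settled satisfiability for star-free fragments [9] and for full POL [13]. We know of no earlier complexity classification for EPL model checking. The proof of Theorem 4 is close to the universality lower bound for automata whose states are all final [17].

**Dynamic epistemic reasoning.** Model checking dynamic epistemic logic is PSPACE-complete [1], also with common knowledge [11]. Related results hold for symbolic models [5, 10]. From [1] we borrow the evaluation of formulas on tuples without building product models, and the measure that bounds the recursion depth. The worlds in these works carry no regular expectations.

**Automata.** Counting words by their transition matrices is classical. Reducing intermediate products is familiar from compositional verification [14]. Lemma 6 applies that principle to implicitly represented automata to obtain a space bound.

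**Planning and parameterized expressions.** Our EXPSPACE reductions adapt two known encodings. The reduction through protocols follows the idea behind the hardness of parameterized regular expressions, due to Barceló, Libkin and Reutter [3]. The reduction through effects is essentially the hardness of conformant planning [15, 20]. Our contribution on this side is to determine which combinations of features can express these encodings.

## 6 Conclusion

The PSPACE bound for POL is a special case of a space bound in terms of the number of updated models. That bound settles EPL and, with matching reductions, classifies the extensions in Table 1.

Three restrictions remain. Updates do not occur under a Kleene star. A witness of a private observation sees the whole word rather than a projection of it. Knowledge tests are not re-evaluated while a protocol runs. Our upper bounds make no claim when one of these restrictions is lifted.

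# Appendix

## A. Model checking in space logarithmic in the index

Call a nondeterministic procedure *safe* if every run either aborts or returns the correct value, and some run does not abort. A caller aborts whenever a subroutine does.

Consider a graph whose vertices are $r$-bit strings. Inductive counting [16, 22] decides reachability safely in space $O(r)$, plus the space for one edge query. This remains true when edge queries are answered by a safe procedure. Savitch's algorithm [21] decides reachability deterministically in space $O(r^2)$, plus the space for one edge query.

### A.1 Local states

The *local state* of a world $s$ is the triple $(V(s),E(s),\iota)$. We add a dead state $\dagger$, fixed by every word, and define
$$(\rho,L,\iota)\cdot w=\begin{cases}(\rho\cdot_\iota w,\ L\backslash w,\ \iota)&\text{if }w\in L,\\ \dagger&\text{otherwise.}\end{cases}$$

**Lemma 5.** *There is a set $X$ that contains $\dagger$ and all local states of derived models and is closed under words. Its elements have unique codes of length $\ell=n^{O(1)}$. The following can be computed in polynomial space:*

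- *whether a string is a code, and whether it codes $\dagger$;*
- *the valuation of a coded state, and its successor under an action;*
- *the code of the local state of an input world;*
- *given a protocol $\eta$ and a table $\kappa$ of the input, and given $\rho$ and $Z$, the code of $(\rho,\mathrm{pref}(L(\eta,\rho,Z,\kappa)),\kappa)$, or of $\dagger$ if this language is empty.*

*Proof.* Take nondeterministic automata without $\varepsilon$-edges for the expression $\varepsilon$, for the expressions of the input model, and for all protocols in $\varphi$. Tests are treated as letters. Delete the states that lie on no accepting path. Let $Q$ be the disjoint union of the state sets. It has polynomial size.

A *description* is a tuple $(\rho,R,Z,\kappa)$, where $R\subseteq Q$, $Z$ is a set of knowledge tests of $\varphi$, and $\kappa$ is a table of the input. Its language $L$ consists of the action sequences of those paths from $R$ to a final state whose labels are enabled for $(\rho,Z,\kappa)$. The description denotes $(\rho,\mathrm{pref}(L),\kappa)$ if $L\ne\emptyset$, and $\dagger$ otherwise. Let $X$ be the set of denoted states. Input worlds and newly installed protocols are described by taking the appropriate initial states for $R$.

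Given an action $a$, let $R'$ be the set of states reached from $R$ by a sequence of tests that pass under $\rho$ and $Z$, followed by one $a$-edge. The description $(\rho\cdot_\kappa a,R',Z,\kappa)$ has language $L\backslash a$, so it denotes the $a$-successor. Hence $X$ is closed under words. By induction on derivations, it contains all local states of derived models.

Nonemptiness of $L$ is a reachability question on $2^{\mathbf P}\times Q$. Two descriptions with nonempty languages denote different states iff they differ in $\rho$ or $\kappa$, or some word leads exactly one of them to an empty language. The last condition is a reachability question on pairs of descriptions. Both questions are decidable in polynomial space.

Write all descriptions with a common polynomial length $\ell$. Code a state by the lexicographically first description that denotes it. This code can be found by enumeration, which gives all the listed operations. ∎

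Let $Y_B$ be the set of local states of worlds of $B$. By Definition 2,
$$B|_u=B|_v\quad\text{iff}\quad y\cdot u=y\cdot v\ \text{ for all }y\in Y_B. \tag{1}$$
For derived $B$ it follows that
$$\log|\Gamma^B|\le\ell\,|Y_B|\le \ell\,2^\ell . \tag{2}$$

### A.2 Products with few reachable states

For $Y\subseteq X$, write $u\equiv_Yv$ if $y\cdot u=y\cdot v$ for all $y\in Y$. Let $N_Y$ be the number of equivalence classes.

**Lemma 6.** *There is a deterministic automaton $D_Y$ with states $0,\dots,N_Y-1$ in which two words reach the same state iff they are $\equiv_Y$-equivalent. Given a membership oracle for $Y$, the following can be computed safely in space $n^{O(1)}\log(2N_Y)$:*

- *the number $N_Y$, the initial state, and any given transition;*
- *for a state $j$ and $y\in Y$, the value $\mathrm{val}(j,y)=y\cdot w$, where $w$ is any word reaching $j$.*

*They can be computed deterministically in space $n^{O(1)}\log^2(2N_Y)$.*

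*Proof.* For a bit string $z$ of length at most $\ell$, let $Y_z$ consist of the members of $Y$ whose codes begin with $z$. We define automata $D_z$, starting from the longest strings.

If $|z|=\ell$ and $Y_z=\emptyset$, then $D_z$ has one state. In the other cases we first define an *ambient* automaton.

- If $|z|=\ell$ and $Y_z=\{y\}$, it is $X$ with initial state $y$.
- If $|z|<\ell$, it is the product $D_{z0}\times D_{z1}$.

Let $D_z$ be the reachable part of the ambient automaton, with each state renamed by its lexicographic rank among the reachable states.

By induction, two words reach the same state of $D_z$ iff they are $\equiv_{Y_z}$-equivalent. Since $Y_z\subseteq Y$, the automaton $D_z$ has at most $N_Y$ states. Take $D_Y=D_\varepsilon$.

We answer queries about $D_z$ recursively. At a leaf, first ask the oracle whether $Y_z$ is empty. At an inner node, first compute the sizes of the two children. We can then enumerate the ambient states, each of which takes $O(\ell+\log N_Y)$ bits. The ambient initial state and transitions are supplied by Lemma 5 or by the children.

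Run a reachability test for each ambient state in turn, and count the positive answers. This computes the size of $D_z$, the rank of a given reachable state, or the state of a given rank. The initial state of $D_z$ is the rank of the ambient initial state.

To compute a transition, convert the rank to an ambient state, apply the ambient transition, and convert back. To compute $\mathrm{val}(j,y)$, convert $j$ to an ambient state. At a leaf this is the answer. At an inner node, pass the appropriate component to the child whose set contains $y$.

The recursion has $\ell+1$ levels. Each level holds a constant number of states and counters, one reachability computation, and polynomial space for Lemma 5. Both bounds follow. ∎

For a model $B$ with $Y_B\subseteq X$, (1) identifies the states of $D_{Y_B}$ with the members of $\Gamma^B$. We write $B[j]$ for the model numbered $j$, and $j\cdot w$ for the state reached from $j$ by $w$.

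### A.3 Finite representations of private observations

A *covering* $f:B\to B'$ is a surjection on worlds with three properties:

- it preserves local states;
- $s\sim_is'$ implies $f(s)\sim_if(s')$;
- if $f(s)\sim_ir$, then $r=f(s')$ for some $s'\sim_is$.

Coverings compose. They also satisfy $Y_B=Y_{B'}$, so $|\Gamma^B|=|\Gamma^{B'}|$ by (1).

**Lemma 7.** *If $f:B\to B'$ is a covering, then $B,s$ and $B',f(s)$ satisfy the same formulas. Moreover, $f$ induces coverings $B|_w\to B'|_w$ and $B\otimes U\to B'\otimes U$.*

*Proof.* Survival under $w$ and the resulting local state depend only on the old local state. So $f$ restricts to a covering $B|_w\to B'|_w$.

Suppose that $f$ preserves the truth values of the formulas inside $U$. Apply $f$ to the first component of a tuple $(s,t)$ or $(s,t,w)$. The tuple is a world of $B\otimes U$ iff its image is a world of $B'\otimes U$, and the two then have the same local state. The other components are unchanged, so surjectivity and both relational conditions are inherited from $f$.

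Now use induction on formulas, for all coverings at once. Atoms and Boolean connectives are immediate. For $\langle\alpha\rangle\psi$, sequences of steps can be mapped forwards and lifted backwards one step at a time. Action steps use the first paragraph, agent steps use the relational conditions, and tests use the induction hypothesis. The hypothesis for $\psi$ then applies at the endpoints.

For $\langle U,t\rangle\psi$, the hypothesis applies to the formulas inside $U$, so the second paragraph gives a covering of the products. It maps the worlds beginning with $s,t$ onto those beginning with $f(s),t$. Apply the hypothesis to $\psi$. ∎

Fix a finite model $B$ with $Y_B\subseteq X$, a state $j$ of $D_{Y_B}$, and an observation model $O$. The *type* of a word $w$ is
$$c(w)=\big(j\cdot w,\ \{t:w\in\mathcal L(\mathrm{Obs}(t))\}\big).$$
The finite model $B[j]\boxtimes O$ has as worlds the tuples $(s,t,k,H)$ such that:

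1. $(k,H)$ is the type of some word, and $t\in H$;
2. $s$ is a world of $B[k]$, and hence of $B[j]$;
3. $B[j],s\models\mathrm{Pre}(t)$.

The local state of this world is that of $s$ in $B[k]$. Relations are as in Definition 4, with equality of types in place of equality of words. For a protocol model $A$, put $B[j]\boxtimes A=B[j]\otimes A$.

**Lemma 8.** *The map $(s,t,w)\mapsto(s,t,c(w))$ is a covering $B[j]\otimes O\to B[j]\boxtimes O$.*

*Proof.* By construction, $(s,t,w)$ is a world iff $(s,t,c(w))$ is a world, and their local states agree. The map is onto by condition 1. It preserves relations because equal words have equal types.

Suppose that $(s,t,c(w))\sim_i(s',t',c')$. If $i\in G(t)$, then $c'=c(w)$, and we put $w'=w$. Otherwise let $w'$ be any word of type $c'$. In both cases $(s',t',w')$ is a world, is $\sim_i$-related to $(s,t,w)$, and has the required image. ∎

### A.4 Correctness and complexity of the algorithm

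A *history* is a sequence $h=(j_1,U_1)\cdots(j_r,U_r)$ of numbers and updates occurring in $\varphi$. It defines a finite model by
$$B_\varepsilon=M,\qquad B_{h(j,U)}=B_h[j]\boxtimes U,$$
where $j$ is a state of $D_h:=D_{Y_{B_h}}$. By Lemmas 7 and 8 and induction on $h$, there is a covering from a derived model onto $B_h$. Hence $Y_{B_h}\subseteq X$, and $D_h$ has at most $N$ states.

Whenever we extend $h$ by $(j,U)$, we also record the size of $D_h$. A *candidate* for $h$ is an input world followed by $r$ components, each of the form $t$ or $(t,k,H)$ according to the update. The recorded sizes allow candidates to be enumerated. Every world of $B_h$ is a candidate, and the relations between worlds can be read from their components.

We define two mutually recursive procedures.

- $\mathsf{Loc}(h,s)$ returns the local state of the candidate $s$ in $B_h$, or $\dagger$ if $s$ is not a world.
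- $\mathsf{Eval}(h,j,s,\psi)$ decides whether $B_h[j],s\models\psi$, for a world $s$ of $B_h[j]$.

Queries about $D_h$ use Lemma 6. Its oracle accepts $y\ne\dagger$ iff $\mathsf{Loc}(h,s)=y$ for some candidate $s$.

Let $\mathsf{Cur}(h,j,s)$ abbreviate $\mathrm{val}(j,\mathsf{Loc}(h,s))$, with value $\dagger$ when $\mathsf{Loc}(h,s)=\dagger$. This is the local state of $s$ in $B_h[j]$, and it is $\dagger$ exactly when $s$ is absent from that model.

**Algorithm 1: $\mathsf{Loc}(h,s)$.**

1. If $h$ is empty, use Lemma 5.
2. If $h=g(j,A)$ and $s=(s',t)$, compute $\mathsf{Cur}(g,j,s')$. Return $\dagger$ if it is dead, and otherwise let $\rho$ be its valuation. Compute $Z$ by calling $\mathsf{Eval}(g,j,s',\psi)$ for each knowledge test $??\psi$ of $A$. Return the state given by Lemma 5 for $\eta_t$, $\rho$, $Z$ and the table of $A$.
3. If $h=g(j,O)$ and $s=(s',t,k,H)$, check conditions 1–3 of A.3 in order. Return $\mathsf{Cur}(g,k,s')$ if they hold, and $\dagger$ otherwise.

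In step 3, whether $(k,H)$ is a type is a reachability question in the product of $D_g$, started at $j$, with the subset automata of all the expressions $\mathrm{Obs}(t')$. Condition 2 uses $\mathsf{Cur}$, and condition 3 uses $\mathsf{Eval}(g,j,s',\mathrm{Pre}(t))$.

**Algorithm 2: $\mathsf{Eval}(h,j,s,\psi)$.**

1. Evaluate atoms using $\mathsf{Cur}(h,j,s)$, and Boolean connectives recursively.
2. If $\psi=\langle\alpha\rangle\chi$, take an automaton for $\alpha$ without $\varepsilon$-edges. Consider the graph of triples $(k,s',q)$, where $s'$ is a world of $B_h[k]$ and $q$ is an automaton state. A transition from $q$ to $q'$ gives an edge from $(k,s',q)$ to:
   - $(k\cdot a,s',q')$, if its label is $a$ and this triple is a vertex;
   - each vertex $(k,s'',q')$ with $s'\sim_is''$, if its label is $i$;
   - $(k,s',q')$, if its label is $?\xi$ and $\mathsf{Eval}(h,k,s',\xi)$ is true.

   Return true iff, from some $(j,s,q_0)$ with $q_0$ initial, one can reach a vertex $(k,s',q)$ with $q$ final and $\mathsf{Eval}(h,k,s',\chi)$ true.
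3. If $\psi=\langle U,t\rangle\chi$, let $h'=h(j,U)$ and let $j_0$ be the initial state of $D_{h'}$. Return true iff some candidate $s'$ for $h'$ beginning with $s,t$ has $\mathsf{Loc}(h',s')\ne\dagger$ and $\mathsf{Eval}(h',j_0,s',\chi)$ true.

The initial call evaluates $\varphi$ at the input world, with the empty history and the initial state of its automaton.

*Proof of the upper bounds in Theorem 1.* Let $\|h\|$ be the sum of the lengths of the updates in $h$. Give $\mathsf{Loc}(h,\cdot)$ the weight $\|h\|$, and give $\mathsf{Eval}(h,\cdot,\cdot,\psi)$ the weight $\|h\|+|\psi|$. Regard the computations of Lemma 6 as part of the calling procedure, so that a query about $D_h$ makes calls to $\mathsf{Loc}(h,\cdot)$.

Every call decreases the weight. The procedure $\mathsf{Loc}(g(j,U),\cdot)$ calls only $\mathsf{Loc}(g,\cdot)$, and $\mathsf{Eval}$ with history $g$ on formulas strictly inside $U$. The procedure $\mathsf{Eval}(h,\cdot,\cdot,\psi)$ calls $\mathsf{Loc}(h,\cdot)$, and $\mathsf{Eval}$ with history $h$ on shorter formulas. In step 3 it also makes calls of weight at most $\|h\|+|U|+|\chi|<\|h\|+|\psi|$. The recursion depth is therefore at most $n+1$, and histories have at most $n$ entries.

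Correctness follows by induction on the weight. Algorithm 1 implements the definition of $B_h$. Steps 1 and 2 of Algorithm 2 implement Definition 5. Step 3 evaluates $\chi$ in $B_h[j]\boxtimes U$ instead of $B_h[j]\otimes U$, which is correct by Lemmas 7 and 8.

A history, a candidate, or a vertex of one of the graphs in the two algorithms consists of polynomially many bits and $O(n)$ numbers bounded by $N$. With inductive counting and Lemma 6, each call therefore uses space $n^{O(1)}\log N$, apart from its recursive calls. The polynomial does not depend on the depth of the call. Summing over at most $n+1$ levels gives the nondeterministic bound. Using Savitch's algorithm for every reachability test gives the deterministic bound. ∎

## B. Four classes with index at most exponential

*Proof of Theorem 2.* Each class contains POL, so hardness follows from Theorem 4. By Theorem 1 it remains to show that $\log N\le n^{O(1)}$. In (a) and (b), let $k=O(\log n)$ bound the number of knowledge tests in a protocol.

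**(a)** Fix a derived model $B$. Each of its worlds descends from an input world. Only public observations change valuations, and they apply the same word and table at every world. So the valuation of a world is determined by its input ancestor.

If no protocol update has occurred, the same is true of its expectation. Otherwise the expectation is determined by the ancestor, the point $t$ of the last protocol model, and the knowledge tests of $\eta_t$ that held at installation. Hence $|Y_B|\le n^22^k$, and (2) applies.

In the other three cases, either all tables are trivial or the automata of Lemma 5 have no tests. Each description $(\rho,R,Z,\kappa)$ then has a fixed set $J$ of passing tests, and a path is enabled iff all its tests lie in $J$.

Let $\mu_J(w)\subseteq Q\times Q$ consist of the pairs joined by a path with action sequence $w$ and tests in $J$. Splitting paths after $w$ shows that, if the description denotes $y$, then
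$$y\cdot w\ \text{ is denoted by }\ (\rho\cdot_\kappa w,\ \mu_J(w)[R],\ Z,\ \kappa). \tag{3}$$
By (1), it suffices to count the possible values of the data in (3) that depend on $w$.

**(b)** Valuations never change, so at most $n$ of them occur. Every derived world has a description in which $R$ lies in the automaton of a single expression, and only the tests of that expression matter. Each of the at most $n$ expressions thus contributes at most $n2^k$ relevant sets $J$. So $B|_w$ is determined by $B$ and at most $n^22^k$ relations on $Q$. This gives $\log N\le n^22^k|Q|^2$.

**(c)** There are no tests, so $B|_w$ is determined by $B$, the relation $\mu_\emptyset(w)$ and the map $\rho\mapsto\rho\cdot_\iota w$. Each of the three classes of Boolean functions contains the projections and is closed under composition. Each has at most $2^{r+1}$ members in $r=|\mathbf P|$ variables. Hence $\log N\le|Q|^2+r(r+1)$.

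**(d)** Fix $q,q'\in Q$ and a word $w$. All paths from $q$ to $q'$ with action sequence $w$ have the same label. This is clear in an automaton without tests. In the automaton of a protocol, two different labels could be extended by a common path from an initial state and a common path to a final state. That would contradict unambiguity.

For each pair $(q,q')$, record the set of tests in this label, or record that no path exists. This record determines $\mu_J(w)$ for every $J$. Valuations do not change, so $N\le(2^n+1)^{|Q|^2}$. ∎

## C. Lower bounds and the classification

### C.1 One world and one formula

*Proof of Theorem 4.* Deciding whether $L=\{0,1\}^*$ is PSPACE-hard when $L$ is given by a regular expression [18], and undecidable when it is given by a context-free grammar [4].

Let $\mathrm{enc}$ be the injective morphism $0\mapsto aa$, $1\mapsto ab$. Give the single world the expectation
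$$E=\mathrm{pref}\big(\{aa,ab\}^*\cup\mathrm{enc}(L)\,b\big).$$
An expression or grammar for the language in parentheses is computable in polynomial time.

Every word $\mathrm{enc}(w)$ belongs to $E$. In the language in parentheses, $b$ occurs at an odd position only as the last letter of a word of $\mathrm{enc}(L)b$. Hence $\mathrm{enc}(w)b\in E$ iff $w\in L$. The formula therefore holds iff $L=\{0,1\}^*$. ∎

### C.2 EXPSPACE-hardness through protocols

We reduce from the following problem. The input is a nondeterministic one-tape Turing machine and a number $m$ in unary. The question is whether the machine has an accepting run on an initially blank circular tape with cells $\mathbb Z/2^m$, starting at cell $0$. This problem is EXPSPACE-hard, since a machine can first write a prescribed input using its finite control. We may assume that accepting runs have at least two steps.

Let $\Delta$ be the set of transitions. A transition $\tau$ has a source state $\mathrm{src}(\tau)$, a target state $\mathrm{tgt}(\tau)$, symbols $\mathrm{rd}(\tau)$ and $\mathrm{wr}(\tau)$ that it reads and writes, and a direction $\mathrm{dir}(\tau)=\pm1$.

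Write a cell number $x$ as bits $x_1\cdots x_m$, least significant first. Bit $k$ of $x+1$ is $x_k\oplus\bigwedge_{l<k}x_l$, and bit $k$ of $x-1$ is $x_k\oplus\bigwedge_{l<k}\neg x_l$.

Given formulas $\theta_1,\dots,\theta_m$, the *address* of a world is the number whose bits are their truth values there. A pointed model is *full* if every address occurs in the $\sim_1$-class of its point.

**Lemma 9.** *From the machine and $\theta_1,\dots,\theta_m$ one can construct in polynomial time a formula $\chi$ that holds in a full pointed model iff the machine accepts. It uses a one-point protocol model with the trivial table, whose tests are Boolean combinations of the $\theta_k$.*

*Proof.* Use the actions $0$, $1$, $\sharp$ and the members of $\Delta$. For $d\in\{-1,0,1\}$, let $\beta_{d,k}$ be the combination of the $\theta$'s that expresses bit $k$ of $x+d$ at address $x$. The tests below are Boolean tests if the $\theta_k$ are propositions, and knowledge tests otherwise. Put
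$$\mathit{bit}=0+1,\qquad \mathit{blk}=\mathit{bit}^m\Delta,$$
$$\mathit{eq}=\prod_{k=1}^m(?\theta_k\cdot1+{?\neg\theta_k}\cdot0),$$
$$\mathit{ne}_d=\sum_{k=1}^m\mathit{bit}^{k-1}(?\beta_{d,k}\cdot0+{?\neg\beta_{d,k}}\cdot1)\,\mathit{bit}^{m-k},$$
$$\mathit{skip}=(\mathit{ne}_0\,\Delta)^*.$$
At address $x$, the expression $\mathit{eq}$ matches exactly the string $x$. The expression $\mathit{ne}_d$ matches exactly the $m$-bit strings other than $x+d$.

Let $\mathit{Err}$ be the sum of the following expressions:

1. $\mathit{blk}^*\,\mathit{bit}^m\tau\,\mathit{bit}^m\tau'\,\mathit{blk}^*$, whenever $\mathrm{tgt}(\tau)\ne\mathrm{src}(\tau')$;
2. $\mathit{blk}^*\,\mathit{eq}\,\tau\,\mathit{ne}_{\mathrm{dir}(\tau)}\,\Delta\,\mathit{blk}^*$, for every $\tau$;
3. $\mathit{skip}\,\mathit{eq}\,\tau\,\mathit{blk}^*$, whenever $\mathrm{rd}(\tau)$ is not the blank;
4. $\mathit{blk}^*\,\mathit{eq}\,\tau\,\mathit{skip}\,\mathit{eq}\,\tau'\,\mathit{blk}^*$, whenever $\mathrm{wr}(\tau)\ne\mathrm{rd}(\tau')$.

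Let $A$ have one point $t$, with protocol $(0+1+\Delta)^*+\mathit{Err}\cdot\sharp$. Let $\Delta_0$ be the set of transitions leaving the initial state, and $\Delta_f$ the set of transitions entering an accepting state. Define
$$\pi=0^m\Delta_0\,\mathit{blk}^*\,\mathit{bit}^m\Delta_f,\qquad \chi=\langle A,t\rangle\langle\pi\rangle K_1[\sharp]\bot .$$

All worlds survive the update by $A$ and any subsequent observation $w\in\mathcal L(\pi)$. A world of address $x$ then allows $\sharp$ iff $w$ matches $\mathit{Err}$ at $x$. By fullness, $\chi$ holds iff some word $w=y_1\tau_1\cdots y_r\tau_r$ of $\pi$ matches $\mathit{Err}$ at no address.

All matches respect the boundaries of the blocks $y_j\tau_j$. Avoiding the four families at every address means, respectively, that:

1. consecutive transitions agree on the control state;
2. $y_{j+1}=y_j+\mathrm{dir}(\tau_j)$ for every $j<r$;
3. the first visit to each cell reads a blank;
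4. each later visit reads the symbol written at the preceding visit.

Together with the form of $\pi$, these conditions say exactly that $\tau_1,\dots,\tau_r$ is an accepting run with head positions $y_1,\dots,y_r$. ∎

For cases (i)–(iii) of Theorem 3, it remains to produce full models.

**Case (i).** Take worlds $s_0,\dots,s_m$ with expectation $\{\varepsilon\}$, and let $p_k$ hold only at $s_k$ for $1\le k\le m$. Agent 1 distinguishes all worlds, and agent 2 distinguishes none. The protocol model $A_k$ has points $0$ and $1$, with protocols $?\neg p_k$ and $\varepsilon$ respectively. Only agent 2 distinguishes these points. All tables are trivial.

After the updates $A_1,\dots,A_m$, the worlds are all pairs $(s_0,x)$ with $x\in\{0,1\}^m$, and the pairs $(s_k,x)$ with $x_k=1$. The worlds $(s_0,x)$ form one $\sim_1$-class. The formula $\theta_k=\hat K_2p_k$ holds at $(s_0,x)$ iff $x_k=1$. Hence $\langle A_1,0\rangle\cdots\langle A_m,0\rangle\chi$ holds at $s_0$ iff the machine accepts.

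**Case (ii).** Take $\theta_k=p_k$ and the symbolic model over $p_1,\dots,p_m$ with $\vartheta=\top$, $\mathbf P_1=\emptyset$, an empty list of expectations and the trivial table. It is full at every world.

**Case (iii).** Start with one world, with the empty valuation and expectation $\Sigma^*$. Add actions $e_k$ with $\iota(e_k,p_k)=\top$, leaving all other table entries trivial. Let $O_k$ have two indistinguishable points $0$ and $1$, with preconditions $\top$, no witnesses, and expressions $\varepsilon$ and $e_k$ respectively.

The updates $O_1,\dots,O_m$ produce all valuations of $p_1,\dots,p_m$ in one $\sim_1$-class. With $\theta_k=p_k$, use the formula $\langle O_1,0\rangle\cdots\langle O_m,0\rangle\chi$.

### C.3 EXPSPACE-hardness through effects

For case (iv), we first allow arbitrary Boolean effects. Use propositions $p_1,\dots,p_m$ for an *offset*, a proposition $c_\gamma$ for each tape symbol, a proposition $\mathit{st}_q$ for each control state, and a proposition $\mathit{err}$. Let $z=\bigwedge_k\neg p_k$.

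An action $\tau\in\Delta$ subtracts $\mathrm{dir}(\tau)$ from the offset, and simultaneously performs
$$c_\gamma:=(z\wedge[\gamma=\mathrm{wr}(\tau)])\vee(\neg z\wedge c_\gamma),\qquad \mathit{st}_q:=[q=\mathrm{tgt}(\tau)],$$
$$\mathit{err}:=\mathit{err}\vee\neg\mathit{st}_{\mathrm{src}(\tau)}\vee(z\wedge\neg c_{\mathrm{rd}(\tau)}).$$
Here a bracketed equation stands for its truth value.

Take one world $\rho_x$ for each cell $x$. It has offset $x$, the blank symbol, the initial control state and no error. All these worlds are $\sim_1$-related and have expectation $\Sigma^*$.

By induction on an observed sequence of transitions, the offset in world $x$ is $x$ minus the head position, and its symbol is the last one written to cell $x$, or the blank if there is none. Its error flag is set iff some transition had the wrong source state or misread cell $x$. Therefore
$$\langle\Delta^*\rangle K_1\Big(\neg\mathit{err}\wedge\bigvee_{q\text{ accepting}}\mathit{st}_q\Big)$$
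holds iff the machine accepts.

Next we remove negations from the table. For each proposition $v$, add a proposition $\bar v$ whose initial value is the opposite. Put the entry for $v$ and its negation into negation normal form, and replace each $\neg u$ by $\bar u$. Use the results as the entries for $v$ and $\bar v$. The two values remain opposite after every action. The entries have polynomial size and constant depth with unbounded fan-in. They therefore have logarithmic depth when written with balanced binary $\wedge$ and $\vee$.

By Post's classification [19], a clone of Boolean functions that contains both constants either contains $\wedge$ and $\vee$, or consists only of affine functions, only of conjunctions, or only of disjunctions. So a rich set $F$ defines $\wedge$ and $\vee$ with the help of constants. Substituting these fixed definitions into formulas of logarithmic depth gives formulas of polynomial size.

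With Sym, a Boolean formula of polynomial size describes the worlds $\rho_x$. With Priv, start from $\rho_0$ alone and prefix the formula with the updates $O_k$ of case (iii), where $e_k$ now sets $p_k$ to $\top$ and $\bar p_k$ to $\bot$. This proves hardness in case (iv).

### C.4 Completing the proofs

*Proof of Theorem 3.* The upper bound of Theorem 1 and inequality (2) put every setting in EXPSPACE. Sections C.2 and C.3 prove hardness in cases (i)–(iv).

Suppose that none of these cases holds. Then there are no knowledge tests, and three possibilities remain.

- Neither Sym nor Priv is allowed. Theorem 2(a) applies.
- At least one of them is allowed, but Prot is not. Since (iv) fails, effects are absent or simple. Theorem 2(c) applies.
- At least one of them is allowed, and so is Prot. Since (ii) fails, Sym is excluded, so Priv is allowed. Since (iii) fails, all tables are trivial. Theorem 2(b) applies.

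Theorem 4 gives PSPACE-hardness in every setting. ∎

*Proof of the lower bound in Theorem 1.* We may assume that $\epsilon<1$ and that $\epsilon$ is rational. Take any language in $\mathrm{NSPACE}(2^r)$, where $r$ denotes the input length. Case (ii) reduces it in polynomial time to model checking, with $m=r+O(1)$ and $n=r^{O(1)}$.

The input model has $2^m$ worlds, and the only update is a one-point protocol model. So every derived model has at most $2^m$ worlds, and (2) gives $\log N\le r^{O(1)}2^r$.

An algorithm using nondeterministic space $n^{O(1)}(\log N)^{1-\epsilon}$ would therefore give
$$\mathrm{NSPACE}(2^r)\subseteq\mathrm{NSPACE}(2^{(1-\epsilon/2)r}).$$
This contradicts the nondeterministic space hierarchy theorem. ∎
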